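# Modular Learning of Deep Causal Generative Models with Bounded Discriminators: A Complete Graphical Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Rahman & Kocaoglu (2023) proved that a deep causal generative model trained module by module answers identifiable queries correctly, provided each module matches its target distribution exactly. On high-dimensional data, adversarial training aims at much less: fooling discriminators of bounded size. We determine which interventional and path-specific counterfactual queries this weaker condition guarantees, for every causal graph in which no two high-dimensional variables share a confounder. The answer is identifiability in an explicit supergraph $G^+$. Under overlap, training the modules of $G^+$ against discriminators a constant factor larger than the true and learned mechanisms makes every such query accurate. The constant is independent of the dimension, and this direction uses no complexity assumption. Conversely, under the decisional Diffie–Hellman assumption, every other such query can be wrong by a constant while all polynomial-size discriminators are fooled.

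## 1. Introduction

Causal questions increasingly involve images and text, for which the probability tables used by identification algorithms (Tian & Pearl, 2002; Shpitser & Pearl, 2008) are unavailable. An alternative is to connect neural generators along the causal graph and train them adversarially (Kocaoglu et al., 2018; Xia et al., 2023). Rahman & Kocaoglu (2023) split this training into modules. Their Theorem 3.4 states that if every module converges to its target distribution, the model reproduces the joint distribution and all identifiable queries.

Suppose a treatment $X$ is chosen from one scan $Z_2$, and the outcome $Y$ depends on another scan $Z_1$:
$$X\to Y,\qquad X\leftrightarrow Z_1\to Y,\qquad Y\leftrightarrow Z_2\to X. \tag{1}$$
Adjusting for both scans identifies the effect of $X$ on $Y$. If no efficient discriminator can tell generated patients from real ones, is the generated effect correct? We will see that it need not be, although it is guaranteed once any one of the four edges touching the scans is removed.

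Existing guarantees do not settle this question. The extended modular algorithm of Rahman & Kocaoglu (2024) and the sampler of Rahman et al. (2024) are also analyzed under exact matching. Tan et al. (2024) prove consistency of neural causal models using Wasserstein distance. Ding et al. (2021) treat local neural discriminators on Bayesian networks without confounders, with dimension-dependent constants. Fooling bounded discriminators implies statistical closeness for some generator families (Bai et al., 2019), but not in general (Arora et al., 2017; Chen et al., 2022). The computational identifiability of Bynum et al. (2026) concerns a different problem, the search for an estimator.

In this paper, we replace exact matching by approximate indistinguishability and give a complete graphical criterion for the queries that remain correct. We also show which variables a discriminator must see together, and obtain a finite-sample guarantee. The main step is a c-component factorization in which conditioning on high-dimensional variables is replaced by conditioning on what a discriminator can compute from them.

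Several ideas come from earlier work. Approximating a function by what a class of tests sees of it follows Trevisan et al. (2009). Haitner et al. (2020) related correlation given a public transcript to key agreement for two parties. We use box norms and limit arguments from hypergraph regularity (Gowers, 2007; Elek & Szegedy, 2012). Our counterexamples start from the parity models of Shpitser & Pearl (2008).

## 2. Background

Let $G$ be an acyclic directed mixed graph on $n$ variables $V=L\sqcup\mathcal Z$. The *labels* $L$ take values in $[q]$. The *high-dimensional variables* $\mathcal Z$ take values in arbitrary standard Borel spaces. A *c-component* is a connected component of the bidirected edges. Every vertex counts as its own ancestor.

**Definition 2.1 (Structural causal model, SCM).** An SCM on $G$ sets $V_v=f_v(V_{Pa(v)},U_v,N_v)$. Here $f_v$ is a measurable *mechanism*, $N_v$ is private noise, and $U_v$ is a list of confounders. All noise variables, including confounders, are mutually independent. Two variables may read the same confounder only if they are joined by a bidirected edge.

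We write $P$ for the true SCM and $Q$ for the learned one. They have the same variable spaces.

**Assumption 2.2.**

(a) No bidirected edge joins two high-dimensional variables.

(b) $P$ has *$\alpha$-overlap*. Each label takes each value with probability at least $\alpha$, given any values of its parents and confounders. For $j\in\mathcal Z$,
$$P(V_j\in\cdot\mid \mathrm{do}(pa))\ge\alpha\,P(V_j\in\cdot\mid \mathrm{do}(pa'))$$
whenever the parent values $pa,pa'$ differ only in labels.

High-dimensional variables may be confounded with labels and may depend on one another deterministically. We assume no smoothness, and no overlap for $Q$.

**Definition 2.3 (Queries and identifiability).** A *query* $(\sigma,Y)$ consists of a set $Y\subseteq V$ and an assignment $\sigma$ of constants to some edges leaving labels. In the model $P_\sigma$, the child on an assigned edge reads the constant in place of its parent. The query asks for the law of $V_Y$.

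Let $A$ be the set of vertices that reach $Y$ along unassigned directed edges. The query is *identifiable in a graph $\Gamma$* if every c-component $D$ of $\Gamma[A]$ satisfies two conditions.

- **(I1)** For each label $p$, either all edges from $p$ into $D$ are unassigned, or $p\notin D$ and they all carry the same constant.
- **(I2)** There is no $F\supsetneq D$ such that $\Gamma[F]$ has one c-component and every vertex of $F$ is an ancestor of $D$ in $\Gamma[F]$.

These queries are the edge interventions of Shpitser & Tchetgen Tchetgen (2016). They include $P(Y\mid\mathrm{do}(x))$, the counterfactual joint law of $(X,Y_x)$, and path-specific effects. Conditions (I1) and (I2) are forms of the known recanting-district and hedge criteria (Shpitser, 2013; Shpitser & Pearl, 2008).

**Definition 2.4 ($K$-call discriminator).** Fix $P$, $Q$ and a measurable *test* $T(V_Y)\in\{0,1\}$. A *call* evaluates $T$ or one mechanism of $P$ or $Q$. Its noise arguments are constants. Its other arguments are input coordinates, earlier results or constants.

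A *$K$-call discriminator* makes a fixed sequence of at most $K$ calls. It outputs any $[0,1]$-valued function of the labels and test bits among its inputs and results. Its *advantage* on two distributions is the absolute difference of its expectations.

If the mechanisms and $T$ are circuits of size $s$, such a discriminator has size $Ks+O_{K,n,q}(1)$. The learner therefore need not know the true mechanisms. It only needs to train against all discriminators of that size.

## 3. Modular Training with Bounded Discriminators

Consider graph (1). The scan $Z_1$ can contain a public key whose secret key $X$ knows through their confounder. In the same way, $Z_2$ can contain a public key for $Y$. Since $X$ reads $Z_2$ and $Y$ reads $Z_1$, the two can compute a common secret bit (Diffie & Hellman, 1976). To an efficient observer, that bit is a confounder of $X$ and $Y$. We add an edge wherever such an exchange is possible.

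**Definition 3.1 (Closure $G^+$).** For $v\in V$, define two subsets of $\mathcal Z$.

- $W(v)$ contains each $j\in\mathcal Z$ with a directed path to $v$ whose vertices, except possibly $v$, lie in $\mathcal Z$. It includes $v$ if $v\in\mathcal Z$.
- $O(v)$ contains each $j\in\mathcal Z$ with $j=v$ or $j\leftrightarrow v$ in $G$.

The graph $G^+$ adds to $G$ the edges $j\to v$ for $j\in W(v)\setminus\{v\}$. It also adds $a\leftrightarrow b$, for $a\ne b$, whenever there are distinct vertices
$$i\in O(a)\cap W(b),\qquad j\in O(b)\cap W(a). \tag{2}$$

Write $W(S)=\bigcup_{v\in S}W(v)$. By acyclicity, $G^+$ also satisfies Assumption 2.2(a). The set $A$ of a query is the same in both graphs.

### 3.1. Modular Training

**Definition 3.2 (Schedule).** For $S\subseteq V$, let $B$ be its parents in $G^+$ outside $S$. We call $S$ a *module* if it is disjoint from $An(B)$ and no bidirected edge of $G^+$ joins it to $An(B)$. A *schedule* is a family of modules such that each c-component of $G^+$ lies in one of them.

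The *real sample* of a module is $V_{S\cup B}\sim P$. Its *fake sample* draws $V_B$ from $P$ and then generates $V_S$ from $Q$ under $\mathrm{do}(V_B)$.

The module condition is the graphical condition of do-calculus rule 2. Running the $\mathcal H$-graph algorithm of Rahman & Kocaoglu (2023) on $G^+$ thus gives a schedule, in which each module is an h-node together with its ancestor set. The generators remain connected according to $G$. Our guarantee concerns the final model, so any of them may be pre-trained or frozen.

**Theorem 3.3 (Soundness).** *For all $n,q$ and $\alpha,\varepsilon>0$, there are $K$ and $\delta>0$ with the following property. Let $G$ and $P$ satisfy Assumption 2.2, let $Q$ be any SCM on $G$, and fix a schedule. Let $(\sigma,Y)$ be identifiable in $G^+$, and let $T$ be a test. If no $K$-call discriminator has advantage above $\delta$ on the real and fake samples of any module, then*
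$$\big|E_{P_\sigma}T-E_{Q_\sigma}T\big|\le\varepsilon .$$

The observational query $(\emptyset,V)$ is always identifiable, so the theorem covers the joint distribution as well as causal queries. When $Y$ consists of labels, it bounds the total variation error by $\varepsilon$. If there is at most one high-dimensional variable, then $G^+=G$ and no identifiable query is lost.

For the converse, we assume *non-interactive key exchange*. This consists of circuits $\mathrm{pub}$ and $\mathrm{key}$, of size polynomial in a parameter $\lambda$, such that for independent uniform seeds $u,u'$,
$$\mathrm{key}(u,\mathrm{pub}(u'))=\mathrm{key}(u',\mathrm{pub}(u))\in\{0,1\}.$$
Given both public keys, this bit must be indistinguishable from an independent fair bit. *Indistinguishable* means that every polynomial-size circuit has advantage $\lambda^{-\omega(1)}$. The non-uniform decisional Diffie–Hellman assumption provides such a scheme.

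**Theorem 3.4 (Completeness).** *Assume non-interactive key exchange. Let $G$ satisfy Assumption 2.2(a), and let $q\ge8$ be a power of two. In each case below, there are SCMs $P,Q$ on $G$, indexed by $\lambda$, with polynomial-size mechanisms, $1/(4q)$-overlap and the stated properties.*

1. *Let a query be non-identifiable in $G^+$. The observational laws are indistinguishable, as are the real and fake samples of every module. Yet a parity test separates the answers to the query by at least $2^{-2n-1}-o(1)$.*
2. *Let $D$ be a c-component of $G^+$. The marginals on every set $C$ with $D\not\subseteq C\cup W(C)$ are indistinguishable. Yet a parity test separates the joint laws by at least $2^{-n-1}-o(1)$.*

Part 1 also rules out every polynomial-time estimator based on observational samples, since an accurate one would distinguish $P$ from $Q$. Part 2 shows that some discriminator must see each c-component of $G^+$, either directly or through high-dimensional descendants.

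The hypothesis of Theorem 3.3 can be met with finite data. Define the *empirical advantage* by replacing $P$ with the empirical distribution of the data in both samples of Definition 3.2.

**Corollary 3.5 (Finite samples).** *There are $C_1,C_2,\delta'>0$, depending only on $n,q,\alpha,\varepsilon$, such that the following holds under Assumption 2.2. Restrict all mechanisms and tests to Boolean circuits of size $s\ge2$, counting inputs and outputs, with fair-coin noise. Given $C_2(s\log s+\log(1/\beta))$ independent records, with probability at least $1-\beta$:*

- *The choice $Q=P$ has empirical advantage at most $\delta'$ against all circuits of size $C_1s$, on every module of the schedule.*
- *Every $Q$ with this property answers all queries identifiable in $G^+$ within $\varepsilon$ on all tests.*

Appendix A proves Theorem 3.3 and the corollary. Appendix B proves Theorem 3.4.

## 4. Evaluation on Example Graphs

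The criterion can be checked in polynomial time by building $G^+$ and running the recursion in Appendix A.4. In the table, $X$ and $Y$ are labels and the other variables are images. All four effects are identifiable in $G$.

| Graph | Edges added in $G^+$ | Effect of $X$ on $Y$ guaranteed? |
|---|---|---|
| $X\to Z\to Y$, $X\leftrightarrow Y$ | none | yes |
| $X\to Z_1\to Z_2\to Y$, $X\leftrightarrow Y$ | $Z_1\to Y$ | yes |
| $X\to Z_2\to Y$, $X\leftrightarrow Y$, $Z_1\to Z_2$, $Z_1\leftrightarrow Y$ | $Z_1\to Y$, $Z_2\leftrightarrow Y$ | no |
| Graph (1) | $X\leftrightarrow Y$ | no |

The first row is the X-ray example of Rahman & Kocaoglu (2023). In the last row, all propensity scores are at least $\alpha$, so exact matching would give the correct effect. That failure is entirely computational.

The change of schedule also matters. Delete $X\to Y$ from (1). The original algorithm then trains $\{X,Z_1\}$ and $\{Y,Z_2\}$ separately, and neither discriminator sees both $X$ and $Y$. But $G^+$ has a single c-component. By Theorem 3.4(2), both discriminators can be fooled while a parity test exposes the joint distribution.

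## 5. Conclusion

Modular training does not need exact distribution matching. For the graphs considered here, fooling bounded discriminators guarantees the queries identifiable in $G^+$, with constants independent of the dimension. If non-interactive key exchange exists, this class cannot be enlarged.

## 6. Limitations and Future Work

The constants $K$ and $\delta$ come from a compactness argument, and we give no explicit rate. As in the original theorem, we do not prove that gradient descent reaches the required loss. We also add overlap, and we cover only counterfactuals expressible as edge interventions on labels. Mutually confounded high-dimensional variables can be merged when the resulting model is acyclic and has overlap. Theorem 3.3 then gives a sufficient condition, but the exact criterion for that case remains open.

## A. Theoretical Analysis: Soundness

Suppose Theorem 3.3 fails for some $n,q,\alpha,\varepsilon$. For each $k$ there is then an instance $(P_k,Q_k,T_k)$ with query error above $\varepsilon$, in which all $k$-call discriminators have advantage at most $1/k$. Passing to a subsequence, we fix the graph, its labels, the schedule and the query. We will derive a contradiction. The index $k$ is usually suppressed.

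### A.1. A Common Probability Space

Draw the noise of $P$ and $Q$ independently. For each $j\in\mathcal Z$, draw an independent uniform *mode*
$$\theta_j\in\Theta_j=\{P,Q\}\times[q]^{Pa(j)\cap L}.$$
Generate values $z_j$ in topological order, using the model and label inputs named by $\theta_j$, that model's noise, and $z_{Pa(j)\cap\mathcal Z}$. The *source* $\omega_j$ consists of $\theta_j$ and all noise read by $j$ in either model. By Assumption 2.2(a), the sources are independent.

For $M\in\{P,Q\}$ and $\ell\in[q]^L$, define weights
$$\phi_j^{M,\ell}=|\Theta_j|\,\mathbf 1[\theta_j=(M,\ell_{Pa(j)\cap L})]\qquad(j\in\mathcal Z),$$
$$\phi_v^{M,\ell}=\mathbf 1\big[f_v^M(\ell_{Pa(v)\cap L},z_{Pa(v)\cap\mathcal Z},U_v^M,N_v^M)=\ell_v\big]\qquad(v\in L).$$
Put $\Phi_S^{M,\ell}=\prod_{v\in S}\phi_v^{M,\ell}$. Weighting by $\Phi_S^{M,\ell}$ runs the mechanisms of $M$ on $S$ with label inputs $\ell$, and keeps the event that the labels of $S$ equal $\ell$. We *eliminate* a vertex by using one of the identities
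$$\textstyle\sum_{\ell_v}\phi_v^{M,\ell}=1,\qquad E_{\theta_j}\phi_j^{M,\ell}=1.$$
This is valid when the other factors do not depend on $\ell_v$, respectively $\theta_j$.

Let $\mathcal M$ be the algebra of uniformly bounded sequences $f=(f_k)$ of real random variables on these spaces. Fix a nonprincipal ultrafilter and set $\mathbb Ef=\lim_k Ef_k$ along it. By the Gelfand and Riesz representation theorems, we may regard $\mathcal M$ as an algebra of random variables on one probability space, dense in its $L^2$, with expectation $\mathbb E$. Statements on this space hold almost surely.

For a subalgebra $\mathcal C$ containing the constants, $\mathbb E[\cdot\mid\mathcal C]$ denotes conditioning on the $\sigma$-algebra it generates. This is the orthogonal projection onto its $L^2$ closure $\overline{\mathcal C}$. For a set $R$ of noise variables and modes, let $E_R$ integrate them out for each $k$. It also extends to an orthogonal projection.

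Call $J\subseteq\mathcal Z$ a *down-set* if $W(J)=J$. A vertex $m\in J$ is *maximal* if $m\notin W(J\setminus m)$. For a down-set $J$, define two kinds of subalgebra.

- $\mathcal T_J$ consists of sequences computed from $z_J$ as in Definition 2.4, with real outputs. The output and the number of calls are bounded uniformly in $k$.
- $\mathcal V_{v,J}$ is defined in the same way, with inputs $z_{W(v)\cap J}$ and $\omega_{O(v)\cap J}$. Noise in these sources may be passed to calls, and the output may depend on their modes.

If $m$ is maximal in $J$, fixing $\omega_m$ to a constant for each $k$ makes $z_m$ the result of one call on its parents. No other coordinate of $z_J$ changes. Hence
$$\text{fixing }\omega_m\text{ maps }\mathcal T_J\text{ into }\mathcal T_{J\setminus m}\text{ and }\mathcal V_{v,J}\text{ into }\mathcal V_{v,J\setminus m}. \tag{3}$$

**Lemma A.1.** *Let $f_k(\cdot,\xi)$ be uniformly bounded, with $\xi$ independent of the other arguments. If $(f_k(\cdot,\xi_k))_k\in\mathcal C$ for every sequence of constants $\xi_k$, then $E_\xi f\in\overline{\mathcal C}$.*

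*Proof.* The average over $r$ independent draws of $\xi$ has mean squared error at most $\sup|f|^2/r$. For each $k$, fix draws attaining this bound. The resulting sequence lies in $\mathcal C$. Let $r\to\infty$. □

**Lemma A.2.** *Let $J'\subseteq J$ be down-sets. If $f\in\mathcal M$ does not depend on $\omega_{J\setminus J'}$, then $\mathbb E[f\mid\mathcal T_J]=\mathbb E[f\mid\mathcal T_{J'}]$.*

*Proof.* Let $R=\omega_{J\setminus J'}$ and $u=f-\mathbb E[f\mid\mathcal T_{J'}]$, so that $E_Ru=u$. For $g\in\mathcal T_J$, repeated use of (3) and Lemma A.1 give $E_Rg\in\overline{\mathcal T_{J'}}$. Thus $\mathbb E[ug]=\mathbb E[uE_Rg]=0$. □

### A.2. Factorization for Bounded Discriminators

For $S\subseteq V$, let $\mathcal A_J^S$ be the algebra generated by $\mathcal T_J$ and all $\mathcal V_{v,J}$ with $v\in S$. Let $\mathcal A^S_{<J}$ be generated by the algebras $\mathcal A^S_{J'}$ for down-sets $J'\subsetneq J$.

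**Lemma A.3.** *Let $J$ be a nonempty down-set with maximal vertices $m_1,\dots,m_r$. Let $\mathcal N$ be generated by the elements of $\mathcal M$ that ignore at least one $\omega_{m_i}$. Then $\mathcal A_J^S$ and $\mathcal N$ are conditionally independent given $\mathcal A^S_{<J}$.*

*Proof.* Put $\mathcal C=\mathcal A^S_{<J}\subseteq\mathcal N$. Take $f\in\mathcal A_J^S$ with $|f|\le1$, and let $u=f-\mathbb E[f\mid\mathcal C]$. It suffices to show $\mathbb E[ug_1\cdots g_r]=0$ whenever $|g_i|\le1$ and $g_i$ ignores $\omega_{m_i}$.

Given $\eta>0$, choose $c\in\mathcal C$ with $|c|\le2$ within $L^2$ distance $\eta$ of $\mathbb E[f\mid\mathcal C]$. The bound on $c$ is obtained by composing an approximant with a polynomial close to truncation. Put $\tilde u=f-c$.

For $I\subseteq[r]$, let $\tilde u^I$ be $\tilde u$ with $\omega_{m_i}$ replaced by an independent copy $\omega'_{m_i}$ for each $i\in I$. Applying Cauchy–Schwarz once for each maximal source gives the box-norm inequality
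$$\big|\mathbb E[\tilde u g_1\cdots g_r]\big|^{2^r}\le\mathbb E[\tilde u\,d],\qquad d=E_{\omega'}\prod_{I\ne\emptyset}\tilde u^I .$$
For fixed $\omega'$, each factor of the product lies in $\mathcal C$ by (3). Lemma A.1 gives $d\in\overline{\mathcal C}$. Therefore
$$\mathbb E[\tilde ud]=\mathbb E[(\tilde u-u)d]\le3^{2^r}\eta .$$
Let $\eta\to0$. □

From now on, edges and c-components refer to $G^+$. Put $\partial S=W(S)\setminus S$, and call $S$ *closed* if no bidirected edge joins $S$ to $\partial S$. Subsets of $\mathcal Z$ are closed. If $S$ is closed, so is every union of c-components of $G^+[S]$.

**Lemma A.4.** *Let $S=S_1\sqcup S_2$ be closed, with no bidirected edge between $S_1$ and $S_2$. Then*
$$\mathcal A^{S_1}_{W(S)}\perp\!\!\!\perp\mathcal A^{S_2}_{W(S)}\mid\mathcal T_{W(S)} .$$

*Proof.* We first claim that, for each nonempty down-set $J\subseteq W(S)$, there is $t\in\{1,2\}$ such that
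$$\mathcal A_J^{S_t}\text{ is generated by }\mathcal T_J\text{ and }\mathcal A^{S_t}_{<J}. \tag{4}$$
If $O(v)\cap J=\emptyset$, then $\mathcal V_{v,J}\subseteq\mathcal T_J$. If a maximal vertex $m$ lies outside $O(v)\cup W(v)$, then $\mathcal V_{v,J}=\mathcal V_{v,J\setminus m}$. So if the claim fails, there are
$$a\in S_1,\quad b\in S_2,\quad i\in O(a)\cap J,\quad j\in O(b)\cap J$$
such that every maximal vertex lies in both $O(a)\cup W(a)$ and $O(b)\cup W(b)$. Closedness and the absence of cross edges give $O(a)\cap J\subseteq S_1$ and $O(b)\cap J\subseteq S_2$. In particular, $i\ne j$.

Choose a maximal $m$ with $i\in W(m)$. Suppose $m\in O(b)$. Then $m\in S_2$, so $m\notin O(a)$ and hence $m\in W(a)$. The distinct vertices $i,m$ now witness (2) for $a\leftrightarrow m$, a forbidden cross edge. Thus $m\in W(b)$, and so $i\in W(b)$. Symmetrically, $j\in W(a)$. Then (2) gives the cross edge $a\leftrightarrow b$. This contradiction proves the claim.

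Now list the down-sets in $W(S)$ by nondecreasing size. Let $\mathcal F_1,\mathcal F_2,\mathcal F_0$ be generated by the algebras $\mathcal A^{S_1}_{J'}$, $\mathcal A^{S_2}_{J'}$, $\mathcal T_{J'}$, respectively, over the sets $J'$ listed so far. We maintain $\mathcal F_1\perp\!\!\!\perp\mathcal F_2\mid\mathcal F_0$, which is trivial after the empty set.

Let $J$ be next, and suppose by symmetry that (4) holds for $t=2$. Every earlier down-set misses a maximal vertex of $J$. So $\mathcal F_1,\mathcal F_2\subseteq\mathcal N$ in Lemma A.3, while $\mathcal A^{S_1}_{<J}\subseteq\mathcal F_1$. That lemma and the weak union rule give
$$\mathcal A_J^{S_1}\perp\!\!\!\perp\mathcal F_2\mid\mathcal F_1 .$$
Since $\mathcal F_0\subseteq\mathcal F_1$, the contraction rule gives $\mathcal F_1\vee\mathcal A_J^{S_1}\perp\!\!\!\perp\mathcal F_2\mid\mathcal F_0$. Since $\mathcal T_J\subseteq\mathcal A_J^{S_1}$, weak union then gives
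$$\mathcal F_1\vee\mathcal A_J^{S_1}\ \perp\!\!\!\perp\ \mathcal F_2\vee\mathcal T_J\ \mid\ \mathcal F_0\vee\mathcal T_J .$$
By (4), these are the three updated algebras. The last down-set is $W(S)$, which proves the lemma. □

For closed $S$, define
$$h_S^{M,\ell}=\mathbb E[\Phi_S^{M,\ell}\mid\mathcal T_{W(S)}].$$
These random variables replace the c-factors of Tian & Pearl (2002).

**Proposition A.5 (Factorization).** *Let $S$ be closed. For each c-component $D$ of $G^+[S]$, choose a model $M_D$ and an assignment $\ell^D$. Then*
$$\mathbb E\Big[\prod_D\Phi_D^{M_D,\ell^D}\,\Big|\,\mathcal T_{W(S)}\Big]=\prod_Dh_D^{M_D,\ell^D}.$$

*Proof.* Let $S_1$ be one component and $S_2$ the rest, with weights $\Phi_1,\Phi_2$. Let $R$ consist of all coordinates outside $\omega_{W(S)}$. The two weights use disjoint parts of $R$, so $E_R(\Phi_1\Phi_2)=(E_R\Phi_1)(E_R\Phi_2)$.

Fixing $R$ puts each $\phi_v$ in $\mathcal V_{v,W(S)}$. By Lemma A.1, $E_R\Phi_t$ is therefore measurable with respect to $\mathcal A^{S_t}_{W(S)}$. Since $E_R$ fixes $\mathcal T_{W(S)}$, Lemma A.4 gives
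$$\mathbb E[\Phi_1\Phi_2\mid\mathcal T_{W(S)}]=\mathbb E[\Phi_1\mid\mathcal T_{W(S)}]\;\mathbb E[\Phi_2\mid\mathcal T_{W(S)}].$$
By closedness, $\Phi_t$ ignores the sources of $W(S)\setminus W(S_t)$. Lemma A.2 replaces its conditioning algebra by $\mathcal T_{W(S_t)}$. Induct on the number of components. □

### A.3. Matching the Factors with Modular Training

**Lemma A.6.** *For $J\subseteq\mathcal Z$, the event $\Omega_J=\{h_j^{P,\ell}>0\text{ for all }j\in J\}$ does not depend on $\ell$. For closed $S$, we have $\{h_S^{P,\ell}>0\}=\Omega_{S\cap\mathcal Z}$.*

*Proof.* The source $\omega_j$ is independent of $z_{W(j)\setminus j}$. Overlap therefore gives $\mathbb E[f\phi_j^{P,\ell}]\ge\alpha\,\mathbb E[f\phi_j^{P,\ell'}]$ for all nonnegative $f\in\mathcal T_{W(j)}$. This algebra is closed under positive parts, so $h_j^{P,\ell}\ge\alpha h_j^{P,\ell'}$. This proves the first claim.

Averaging $\Phi_S^{P,\ell}$ over the private noise of the labels gives a value between $\alpha^n\Phi^{P,\ell}_{S\cap\mathcal Z}$ and $\Phi^{P,\ell}_{S\cap\mathcal Z}$. Condition on $\mathcal T_{W(S)}$. By Lemma A.2 and Proposition A.5, the upper bound becomes $\prod_{j\in S\cap\mathcal Z}h_j^{P,\ell}$, and the lower bound becomes $\alpha^n$ times this product. □

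Call a closed set $S$ *matched* if $h_S^{P,\ell}=h_S^{Q,\ell}$ on $\Omega_{W(S)}$ for every $\ell$.

**Lemma A.7.** *Every module of the schedule is matched.*

*Proof.* Let $S$ be a module with outside parents $B$. By the module condition, $S$ is closed and $J=B\cap\mathcal Z=\partial S$ is a down-set. Also, $V_B$ is independent of the noise read by $S$. The real sample can thus be produced by drawing $V_B$ and running the mechanisms of $P$ on $S$.

Fix $\ell$ and $f\in\mathcal T_{W(S)}$. Let $R$ consist of all coordinates outside $\omega_J$, and put
$$\Delta=\Phi_S^{P,\ell}-\Phi_S^{Q,\ell},\qquad g=E_R[f\Delta].$$
No vertex of $S$ reads noise in $\omega_J$, so fixing $R$ puts $f\Delta$ in $\mathcal T_J$. Hence $g\in\overline{\mathcal T_J}$ by Lemma A.1. The value $g(z_J)$ is the difference between the two models' expectations of $f\,\mathbf 1[V_{S\cap L}=\ell_{S\cap L}]$ when the outside parents are set to $(\ell_{B\cap L},z_J)$.

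For $c\in\mathcal T_J$, consider $cf$ times the indicator that the labels of $S\cup B$ agree with $\ell$. After affine rescaling, this is a discriminator with boundedly many calls. Its real expectation minus its fake expectation is $E[\Psi cg]$, where $\Psi$ is the sum of $\Phi_V^{P,\ell'}$ over all $\ell'$ agreeing with $\ell$ on $B\cap L$. Advantages tend to zero, so $\mathbb E[\Psi cg]=0$. Letting $c\to g$ in $L^2$ gives
$$0=\mathbb E[\Psi g^2]\ge\mathbb E[\Phi_V^{P,\ell}g^2]\ge\alpha^n\,\mathbb E[\Phi_J^{P,\ell}g^2]=\alpha^n\,\mathbb E[h_J^{P,\ell}g^2].$$
The second inequality averages over the labels' private noise and then eliminates $\mathcal Z\setminus J$.

Thus $g=0$ on $\Omega_J$. Since $E_R$ fixes $\mathbf 1_{\Omega_J}$, we obtain $\mathbb E[\mathbf 1_{\Omega_J}f\Delta]=0$. As $f$ was arbitrary, the two factors agree on $\Omega_J\supseteq\Omega_{W(S)}$. □

**Lemma A.8.** *If $S$ is matched, then so is (a) every ancestral subset of $G^+[S]$, and (b) every c-component of $G^+[S]$.*

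*Proof.* (a) It suffices to remove one vertex $v$ with no child in $G^+[S]$. Put $S'=S\setminus v$. Then $v\notin W(S')$ and $\partial S'\subseteq\partial S$, so $S'$ is closed. Fix an assignment $\ell_0$. Proposition A.5, applied to the closed set $S\cup\partial S$, gives
$$p^{M,\ell}:=\mathbb E\big[\Phi_S^{M,\ell}\Phi_{\partial S}^{P,\ell_0}\mid\mathcal T_{W(S)}\big]=h_S^{M,\ell}\prod_{j\in\partial S}h_j^{P,\ell_0}.$$
These nonnegative variables agree for $P$ and $Q$ on $\Omega_{W(S)}$, and $p^{P,\ell}$ vanishes elsewhere. Elimination in reverse topological order gives $\sum_{\ell_{S\cap L}}\mathbb Ep^{M,\ell}=1$ for both models. Hence $p^{Q,\ell}$ also vanishes elsewhere, and $p^{P,\ell}=p^{Q,\ell}$.

Multiply this equality by any $f\in\mathcal T_{W(S')}$ and take expectations. Eliminating $v$ and then $\partial S\setminus\partial S'$ gives
$$\mathbb E\big[f\,(\Phi_{S'}^{P,\ell}-\Phi_{S'}^{Q,\ell})\,\Phi_{\partial S'}^{P,\ell_0}\big]=0 .$$
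By Proposition A.5, $(h_{S'}^{P,\ell}-h_{S'}^{Q,\ell})\prod_{j\in\partial S'}h_j^{P,\ell_0}=0$. So $S'$ is matched.

(b) Induct on $|S|$. Let $v$ be last in a topological order of $S$, and let $D$ be its c-component. The other components are components of $G^+[S\setminus v]$, so they are matched by (a) and induction. On $\Omega_{W(S)}$, their factors agree and are positive. Dividing in Proposition A.5 gives $h_D^{P,\ell}=h_D^{Q,\ell}$ there.

The event $\Xi=\{h_D^{P,\ell}\ne h_D^{Q,\ell}\}$ is measurable with respect to $\mathcal T_{W(D)}$. Eliminating $W(S)\setminus W(D)$ gives
$$0=\mathbb E[\mathbf 1_\Xi h^{P,\ell}_{W(S)}]=\mathbb E[\mathbf 1_\Xi\Phi^{P,\ell}_{W(S)}]=\mathbb E[\mathbf 1_\Xi\Phi^{P,\ell}_{W(D)}]=\mathbb E[\mathbf 1_\Xi h^{P,\ell}_{W(D)}].$$
Hence $\Xi\cap\Omega_{W(D)}$ is null, and $D$ is matched. □

### A.4. Correctness of Identifiable Queries

*Proof of Theorem 3.3.* Each c-component of $G^+$ lies in a module, so it is matched by Lemmas A.7 and A.8. By Proposition A.5, $V$ is matched.

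Let $D$ be a c-component of $G^+[A]$. Starting from $F=V$, alternately replace $F$ by the ancestors of $D$ in $G^+[F]$ and by the c-component of $G^+[F]$ containing $D$. This is the recursion of Tian & Pearl (2002). By (I2), it can stabilize only at $F=D$. Lemma A.8 shows that $D$ is matched.

We have $W(A)\subseteq A$, so $A$ is closed. For $\ell\in[q]^{A\cap L}$, form $\ell^D$ by giving each label with an assigned edge into $D$ its constant, and filling unused coordinates arbitrarily. By (I1), this is well defined and changes no label of $D$. For each $k$,
$$E_{M_\sigma}T=\sum_\ell E\Big[T(\ell,z)\prod_D\Phi_D^{M,\ell^D}\Big].$$
Since $T(\ell,z)\in\mathcal T_{W(A)}$, Proposition A.5 shows that the limit is
$$\sum_\ell\mathbb E[T(\ell,z)\,p^{M,\ell}],\qquad p^{M,\ell}=\prod_Dh_D^{M,\ell^D}.$$
The nonnegative variables $p^{P,\ell}$ and $p^{Q,\ell}$ agree on $\Omega_{W(A)}$, and the first vanishes elsewhere. Replacing $T$ by $1$ shows that both families have total mass one. So they agree almost surely, and the query error tends to zero along the ultrafilter. This contradicts its being above $\varepsilon$ for every $k$. □

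*Proof of Corollary 3.5.* Take $K,\delta$ from Theorem 3.3, and put $\delta'=\delta/2$. Every $K$-call discriminator is an average of Boolean-valued ones, each a circuit of size at most $C_1s$.

There are $\exp(O(s\log s))$ triples consisting of a module, a model $Q$ and a circuit of that size. By Hoeffding's inequality and a union bound, all their empirical advantages are within $\delta/2$ of the true ones with probability at least $1-\beta$. On this event $Q=P$ passes, since its true advantage is zero. Every passing $Q$ has true advantage at most $\delta$, so Theorem 3.3 applies. □

## B. Theoretical Analysis: Completeness

### B.1. Finite Counterexamples on $G^+$

Call an SCM on $G^+$ *simple* if it has the following properties. All variables take values in $[q]$. Each bidirected edge carries one fair confounder bit, and private noise consists of finitely many fair bits. Every value has probability at least $1/(4q)$, given the parents and confounders.

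Identify the values of each variable $v$ with bit strings, and call the first three bits $a_v,b_v,c_v$. Every bit not specified below is an independent fair coin. The *bias* of a bit $e$ is $E(-1)^e$.

Let $F$ be connected by bidirected edges, and choose a spanning tree of these edges. Give each vertex the XOR of the confounder bits on its tree edges. The resulting vector is uniform subject to even parity. Add private flips of bias $1/2$, except for one of bias $2^{-(t-|F|+1)}$, where $t\ge|F|$. The result $\eta$ has law
$$2^{-|F|}\big(1+2^{-t}(-1)^{\sum_v\eta_v}\big).$$
We call it *parity noise on $F$ with bias $2^{-t}$*. All its proper marginals are uniform.

**Lemma B.1.** *If a query is not identifiable in $G^+$, there are simple models $\bar P,\bar Q$ with the same observational law whose answers differ by at least $2^{-2n-1}$ on a parity test.*

*Proof.* Let $D$ violate Definition 2.3. If (I2) fails, take a witness $F$. Otherwise put $F=D$. In $\bar Q$, let $a_D$ be parity noise on $D$ with bias $2^{-|F|}$. This vector is unaffected by $\sigma$.

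*Case 1: (I2) fails.* Each $w\in F\setminus D$ chooses a child in $F$ one directed step closer to $D$. Let $\eta$ be parity noise on $F$ with bias $2^{-|F|}$. In $\bar P$, set
$$a_v=\eta_v\oplus\bigoplus_{w\text{ chose }v}a_w\qquad(v\in F).$$
The map $\eta\mapsto a_F$ is a bijection, and $\bigoplus_Da_v=\bigoplus_F\eta_v$. So $a_F$ has the same observational law in both models.

Under $\sigma$, the parity $\bigoplus_Da_v$ equals a constant plus $\bigoplus_{F'}\eta_v$, where $F'$ consists of the vertices whose chosen path to $D$ has no assigned edge. We have $D\subseteq F'\subseteq A$. But $F\not\subseteq A$, because $D$ is a c-component of $G^+[A]$. Thus $F'$ is a nonempty proper subset of $F$, and the parity is unbiased.

*Case 2: only (I1) fails,* at a label $p$. There is an assigned edge $p\to v$ with $v\in D$. If $p\in D$, put $w=p$. Otherwise choose an edge $p\to w$ into $D$ that is unassigned or carries a different constant. In the latter case, name the values of $p$ so that the two constants differ in the bit $c_p$.

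Obtain $\bar P$ from $\bar Q$ by adding $c_p$ to both $a_v$ and $a_w$. Flipping two coordinates preserves parity noise, so the observational law is unchanged. Under $\sigma$, the vertex $v$ reads a constant, while $w$ uses either a fair bit or the opposite constant. The bias of $\bigoplus_Da_v$ becomes zero or changes sign.

In both cases, the two biases under $\sigma$ differ by at least $2^{-n}$. To carry this difference to $Y$, let each vertex of $A\setminus Y$ choose an unassigned edge on a shortest unassigned path to $Y$. In both models, set
$$b_v=e_v\oplus\mathbf 1[v\in D]\,a_v\oplus\bigoplus_{w\text{ chose }v}b_w\qquad(v\in A),$$
where the $e_v$ are fresh flips of bias $1/2$. The observational laws remain equal. Under $\sigma$,
$$\bigoplus_Yb_v=\bigoplus_Da_v\oplus\bigoplus_Ae_v .$$
The probabilities that this bit equals one therefore differ by at least $2^{-2n-1}$.

Finally, generate the bits of a variable with its fair coins first, then $a_v$, then $b_v$. Each value of $a_v$ and of $b_v$ has conditional probability at least $1/4$. So both models are simple. □

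### B.2. Realizing the Counterexamples on $G$

*Proof of Theorem 3.4.* We convert any simple model $\bar M$ on $G^+$ into a model $M$ on $G$. A label outputs its finite value. A high-dimensional variable outputs its finite value, copies of its high-dimensional parents, and the public keys described next. Through the copies, every vertex $v$ can read all of $W(v)\setminus v$. This implements the added directed edges.

For each added edge $a\leftrightarrow b$, choose witnesses $i,j$ in (2) and fresh seeds $u,u'$. If $i=a$, make $u$ private noise of $a$. Otherwise make it a confounder on the edge $a\leftrightarrow i$ of $G$. Give $u'$ to $b$ and $j$ in the same way.

The variable $i$ publishes $\mathrm{pub}(u)$, and $j$ publishes $\mathrm{pub}(u')$. Since $j\in W(a)$ and $i\in W(b)$, both $a$ and $b$ can compute the key bit. They use it as the confounder on $a\leftrightarrow b$.

The graph is fixed, so all mechanisms have polynomial size. Label inputs affect only the finite value of a variable. Given the parents, seeds and confounders, every finite value has probability at least $1/(4q)$. Hence $M$ has $1/(4q)$-overlap.

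Under any $\sigma$, a sample can be computed efficiently from the public keys, the key bits and independent noise. Replace the key bits by independent fair bits, one at a time. Each replacement is indistinguishable by the security of the key exchange. The result is a sample of $\bar M_\sigma$ with independent public keys attached, in a layout that does not depend on $\bar M$.

For part 1, convert the two models of Lemma B.1. Their observational laws become indistinguishable, and the parity gap changes negligibly. The real sample of a module is then indistinguishable from $V_{S\cup B}\sim Q$. By the module condition, the latter is obtained by drawing $V_B\sim Q$ and running $Q$ on $S$. Replacing this first draw by $V_B\sim P$ is again indistinguishable, and gives the fake sample.

For part 2, let $a_D$ be parity noise with bias $2^{-|D|}$ in $\bar P$, and let all bits be fair coins in $\bar Q$. Their marginals agree on every set that omits a vertex of $D$, while the parity of $a_D$ separates them by $2^{-|D|-1}$. After conversion, the variables in $C$ contain finite values only from $C\cup W(C)$. Their marginals are therefore indistinguishable whenever $D\not\subseteq C\cup W(C)$. □
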